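\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\allowdisplaybreaks

\begin{document}

\begin{center}
\Large\bf How accurately can the null distribution of the White-ANCOVA statistic be estimated? Lower bounds for arbitrary methods and upper bounds for the wild bootstrap
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
The wild bootstrap consistently estimates the null distribution of White's Wald-type statistic in the analysis of covariance (ANCOVA), even if every subject has its own error distribution. We examine how far this result can be improved. We consider $N$ observations, a fixed number $q$ of restrictions, and any bounded, well-conditioned design of fixed dimension. The errors are independent with bounded moments of order $2+\gamma$. They may be discrete, but enough of them must put mass on three separated intervals. If the constants defining this class are large enough, every estimator of the null distribution has a worst-case Kolmogorov error of order at least $N^{-\gamma/2}+N^{-(q+1)/4}$. For $q\le3$ or $\gamma\le2$, the Rademacher wild bootstrap attains this bound up to an arbitrarily small power of $N$, and so does the chi-square approximation. With four moments, the minimax exponents for comparing two, three and four groups are therefore $1/2$, $3/4$ and $1$. In the remaining case, $q\ge4$ and $\gamma>2$, an estimated Edgeworth correction improves on the chi-square approximation by a power of $N$. Cram\'er's condition is not assumed.

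\medskip
\noindent\textbf{Keywords}\\
Analysis of covariance, Edgeworth expansion, Heteroskedasticity, Lattice distribution, Minimax lower bound, Wild bootstrap

\section{Introduction}

\subsection{The White-ANCOVA test and its wild bootstrap version}

Suppose that the covariate-adjusted means of $a$ groups are to be compared, and that little is known about the errors. Zimmermann, Pauly and Bathke (2019) proposed to use the Wald-type statistic of White (1980), with critical values from the wild bootstrap (Wu, 1986; Liu, 1988; Mammen, 1993). Their model allows a different error distribution for each subject, asks only for moments of order $2+\gamma$, and does not exclude discrete outcomes. They proved that the Kolmogorov distance between the bootstrap distribution and the null distribution tends to zero. The chi-square approximation has the same property. So it is natural to ask how fast the convergence is, and whether another method could be faster.

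\subsection{Accuracy of bootstrap and chi-square approximations}

Refinements by the bootstrap are usually derived from Edgeworth expansions under Cram\'er's condition. For two-sided studentized statistics of i.i.d.\ data, the error in the distribution function then drops from order $N^{-1}$ to order $N^{-3/2}$ (Hall, 1992). Expansions for the wild bootstrap were studied by Davidson and Flachaire (2008), Djogbenou et al.\ (2019) and Das (2026). The minimax view of estimating a sampling distribution goes back to Beran (1982). On the negative side, lattice data limit the accuracy of the ordinary bootstrap of a mean (Singh, 1981) and cause oscillations for sums of several means (Decrouez and Hall, 2013). P\"otscher and Preinerstorfer (2023) showed that many wild bootstrap tests can have size one under unrestricted heteroskedasticity. These negative results concern particular methods.

Without Cram\'er's condition, sharp rates are available for Student's statistic (Bentkus et al., 1996; Hall and Wang, 2004). For \emph{unstudentized} quadratic forms of i.i.d.\ sums in dimension $q$, Esseen (1945) obtained the rate $N^{-q/(q+1)}$, and G\"otze and Zaitsev (2014) obtained $N^{-1}$ for $q\ge5$. The sharp rates for $q=2,3,4$ are reported as unknown by Naumov et al.\ (2026); the case $q=2$ contains the Gauss circle problem. We are not aware of published sharp rates for White's statistic with several restrictions, or of lower bounds covering all estimators of its null distribution.

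\subsection{Objectives}

We first prove two lower bounds that apply to every estimator and to every admissible design. Then we show that the wild bootstrap and the chi-square approximation match their exponent if $q\le3$ or $\gamma\le2$. Finally, we show that the chi-square approximation can be improved in all other cases. The upper bounds need a condition which excludes two-valued errors. Under this condition, the randomness of White's covariance estimator smooths the lattice effects. The unstudentized problems mentioned above are therefore not affected by our results.

Several ideas in the proofs are classical. Rare outliers were used for impossibility results by Bahadur and Savage (1956). Taking a Fourier coefficient with respect to a lattice shift is due to Kendall (1948). Subadditivity of level sets of characteristic functions is used as in Hal\'asz (1977), and Lemma 2 adapts the difference count for Sidon sets (Erd\H os and Tur\'an, 1941). All proofs are collected in the Appendix.

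\section{Lower bounds in the general ANCOVA model}

We work with the linear model $Y=X\beta+\epsilon$, where $X$ has fixed rows $x_1',\dots,x_N'$, and with the hypothesis $H_0:H\beta=0$. The matrix $H$ has full row rank $q$ and does not depend on $N$. The design and the error distributions may depend on $N$. In the one-way ANCOVA, $X$ consists of $a$ group indicators and the covariates, $H=(H_f,0)$ with $H_f=(1_{a-1},-I_{a-1})$, and $q=a-1$.

Let $\hat\beta$ be the least squares estimator, $u_j$ the residuals and $p_{jj}$ the diagonal elements of the hat matrix. With $c_j=H(X'X/N)^{-1}x_j$, White's statistic is
\begin{equation}\label{T}
T=N(H\hat\beta)'\Big\{N^{-1}\sum_{j=1}^N\omega_ju_j^2c_jc_j'\Big\}^{-1}H\hat\beta .
\end{equation}
We put $T=0$ if the inverse does not exist. The weights are any known numbers with $1\le\omega_j\le(1-p_{jj})^{-4}$, which covers HC0, HC2 and HC4. Fix positive constants $\gamma,d_1,d_2,d_3$, and consider the following conditions.

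\begin{enumerate}
\item[(A1)] $|x_j|\le d_1$ for all $j$, and $X'X/N$ has smallest eigenvalue at least $1/d_1$.
\item[(A2)] The errors are independent, with $E\epsilon_j=0$, $\sigma_j^2=E\epsilon_j^2>0$ and $E|\epsilon_j|^{2+\gamma}\le d_2$.
\item[(A3)] Call subject $j$ \emph{regular} if there are three subintervals of $[-d_3,d_3]$, at mutual distances of at least $1/d_3$, each containing $\epsilon_j$ with probability at least $1/d_3$. The matrix $N^{-1}\sum_{j\text{ regular}}c_jc_j'$ has smallest eigenvalue at least $1/d_3$.
\end{enumerate}

Let $\cP$ be the class of error laws satisfying (A2) and (A3), and let $F_P$ be the distribution function of $T$ under $H_0$ and $P\in\cP$. An estimator $\hat F$ is any real function computed from the data, possibly with additional randomization. Its risk is
\[
R_N(\hat F)=\sup_{P\in\cP}\ \sup_\beta\ E_{\beta,P}\sup_{x}|\hat F(x)-F_P(x)| .
\]

\begin{thm}\label{lower}
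Take any sequence of designs satisfying (A1), and let $d_2,d_3$ be sufficiently large in terms of $d_1$, $H$ and $\gamma$. Then the following statements hold for all large $N$.
\begin{enumerate}
\item Every estimator satisfies $R_N(\hat F)\ge cN^{-\gamma/2}$, where $c>0$ does not depend on $N$ or $\hat F$.
\item For each fixed $x>0$, there is $c_x>0$ such that every estimator satisfies
\[
R_N(\hat F)\ \ge\ \sup_{P\in\cP}E_{0,P}|\hat F(x)-F_P(x)|\ \ge\ c_xN^{-(q+1)/4}.
\]
\end{enumerate}
\end{thm}

Statement 2 concerns a single tail probability, such as the one at the usual $5\%$ critical value, and it holds even if $\beta=0$ is known. Continuous covariates offer no protection. The least favourable errors are slightly blurred three-point variables, and their scales are matched to the design subject by subject.

\subsection{Interpretation of the assumptions}

Condition (A1) follows from the design assumptions (GA2) and (GA3) of Zimmermann et al.\ (2019), and (A2) is their (GA1). Condition (A3) replaces their variance condition (GA4); neither implies the other. It holds for large $d_3$ if, for instance, the errors are multiples of finitely many fixed distributions with at least three support points, and the scale factors are bounded away from zero and infinity. Counts and ordinal scores are thus covered, whereas binary outcomes are not. Dropping (A3) can only increase the risk.

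For one result we need a further property of the design.

\begin{enumerate}
\item[(B)] There are unit vectors $\theta_0=\theta_{0,N}$ such that $\liminf_N\min_j|\theta_0'c_j|>0$.
\end{enumerate}

In the one-way ANCOVA, (B) follows from (A1) if the group means of the covariates differ by $o(1)$, as one expects in a randomized trial. Indeed, a subject in group $i$, of size $n_i$, then has $c_j=(N/n_i)H_fe_i+o(1)$, and one can take $\theta_0$ proportional to $1_{a-1}$. Under (B), all variances in our examples are bounded away from zero. Hence, for these designs, Theorem \ref{lower} also holds within the original assumptions (GA1)--(GA4).

\section{The accuracy of the wild bootstrap}

Let $W_1,\dots,W_N$ be independent random signs, independent of the data. Let $T^*$ be the statistic \eqref{T} computed from $Y_j^*=(1-p_{jj})^{-1/2}u_jW_j$. We write $F^*$ for its conditional distribution function, $\hat c_\alpha$ for its conditional $(1-\alpha)$ quantile, and $G_q$ for the $\chi^2_q$ distribution function.

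\begin{thm}\label{upper}
Assume (A1), and let $e=\min\{\gamma/2,\,(q+1)/4,\,1\}$.
\begin{enumerate}
\item For every $\kappa>0$, we have $R_N(F^*)=O(N^{-e+\kappa})$ and $R_N(G_q)=O(N^{-e+\kappa})$.
\item Suppose also that (B) holds, $q\ge2$, $0<\alpha<1$, and $d_2,d_3$ are sufficiently large. Then, for some $c>0$ and all large $N$,
\[
\sup_{P\in\cP}|P_{H_0}(T>\hat c_\alpha)-\alpha|\ge cN^{-(q+1)/4}.
\]
\end{enumerate}
\end{thm}

If $q\le3$ or $\gamma\le2$, Theorems \ref{lower} and \ref{upper} identify $e$ as the minimax exponent. For $a\le4$ groups it equals $\min\{\gamma/2,a/4\}$. No other choice of multipliers, no iteration of the bootstrap and no analytic correction can increase it. For three groups under (B), Statement 2 shows moreover that the worst-case level error of the bootstrap test is at least of order $N^{-3/4}$, although a formal Edgeworth expansion suggests order $N^{-1}$.

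The bound for $F^*$ needs its own argument. The bootstrap errors are two-valued, so (A3) fails for them. The smoothing comes instead from the estimation error contained in the residuals.

\section{A refinement for five or more groups}

\begin{thm}\label{refine}
Assume (A1), $q\ge4$ and $\gamma>2$. There are $\kappa>0$ and an estimator $\hat F$, depending on the data only through the residuals, with $R_N(\hat F)=O(N^{-1-\kappa})$. In contrast, if $d_2,d_3$ are sufficiently large, then $R_N(G_q)\ge c/N$ for some $c>0$ and all large $N$.
\end{thm}

Consequently, under (A1)--(A3) with large $d_2,d_3$, the chi-square approximation has the minimax exponent if and only if $q\le3$ or $\gamma\le2$. In the one-way ANCOVA, a uniform improvement by a power of $N$ is possible exactly when there are at least five groups and more than four moments.

\section{Concluding remarks}

Our results describe worst-case orders of magnitude. They are compatible with the clear advantage of the bootstrap in the simulations of Zimmermann et al.\ (2019), since two methods with the same exponent can have very different constants. Our constant $c_x$ contains the factor $\exp(-\pi^2x/4)$, and we do not claim that the lattice effect is numerically large in our examples.

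Some questions remain open. We have not determined the minimax exponent for $q\ge4$ and $\gamma>2$; it lies in $(1,\min\{\gamma/2,(q+1)/4\}]$. We have not removed the factor $N^\kappa$, and our upper bounds do not cover two-valued errors. Finally, for the level of the bootstrap test, as opposed to the accuracy of $F^*$, we have proved only a lower bound.

\appendix
\section{Proofs}

\subsection{Preliminaries}

Throughout, $N$ is large and $\lambda=N^\kappa$, with $\kappa>0$ sufficiently small. Constants $c,C>0$ do not depend on $N$ or on $P\in\cP$. The exponent in $\lambda^C$ does not depend on $\kappa$ either. A quantity is \emph{negligible} if it is $O(N^{-A})$ for every $A$. A \emph{normalized sum} of variables $Z_j$ is an expression $N^{-1/2}\sum a_jZ_j$ with bounded deterministic coefficients. We write $\|\cdot\|_{C^r}$ for the largest supremum norm of the derivatives up to order $r$.

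We use the inequalities of Rosenthal, Hoeffding and von Bahr--Esseen in their usual forms, as well as Esseen's inequality (Petrov, 1995)
\[
\sup_yP(y\le Z\le y+l)\le Cl\int_{|s|\le1/l}|Ee^{isZ}|\,ds .
\]
We also use the two-point bound (Tsybakov, 2009, Chapter 2). Suppose a real functional differs by $D$ at two data laws with total variation distance $\mathrm{TV}$ and Kullback--Leibler divergence $\mathrm{KL}$. Then every estimator has, at one of them, an expected absolute error of at least
\begin{equation}\label{two}
D(1-\mathrm{TV})/2\ \ge\ De^{-\mathrm{KL}}/4 .
\end{equation}

\paragraph{Representation of the statistic.}
By (A1), $p_{jj}=O(1/N)$ and $\omega_j=1+O(1/N)$. By (A1)--(A3), the eigenvalues of $\Omega=N^{-1}\sum\sigma_j^2c_jc_j'$ lie in $[c,C]$. Hence the vectors $v_j=\Omega^{-1/2}c_j$ are bounded, and $N^{-1}\sum\sigma_j^2v_jv_j'=I$. Under $H_0$, we have $T=|\tilde S|^2$, where
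\[
S=N^{-1/2}\sum v_j\epsilon_j,\qquad V=N^{-1}\sum\omega_ju_j^2v_jv_j',\qquad\tilde S=V^{-1/2}S,
\]
and $\tilde S=0$ if $V$ is singular. Let $L$ collect the normalized sums $S$, $b=\sqrt N(\hat\beta-\beta)$ and $M_l=N^{-1/2}\sum_j\omega_jx_{jl}v_jv_j'\epsilon_j$. Inserting $u_j=\epsilon_j-N^{-1/2}x_j'b$ gives
\begin{equation}\label{V}
V=I+\Delta+N^{-1}\Gamma(L),\qquad\Delta=N^{-1}\sum\omega_j(\epsilon_j^2-\sigma_j^2)v_jv_j',
\end{equation}
where
\[
\Gamma(L)=\sum_j(\omega_j-1)\sigma_j^2v_jv_j'-2\sum_lb_lM_l+N^{-1}\sum_j\omega_j(x_j'b)^2v_jv_j'
\]
is an even quadratic polynomial with bounded coefficients. These identities are algebraic. Once the numbers $\sigma_j^2$ are fixed, they hold for every vector $\epsilon$.

\paragraph{The Fourier transform of a ball.}
The classical Bessel asymptotics (Stein, 1993, Chapter VIII) give
\begin{equation}\label{ball}
\hat B_\rho(\zeta):=\int_{|y|\le\rho}e^{-i\zeta'y}dy=\rho^q\sum_\pm e^{\pm i\rho|\zeta|}a_\pm(\rho|\zeta|).
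\end{equation}
Here $|t^ka_\pm^{(k)}(t)|\le C_k(1+t)^{-(q+1)/2}$ for all $k\ge0$, and, as $t\to\infty$,
\[
a_\pm(t)=(2\pi)^{(q-1)/2}t^{-(q+1)/2}\{e^{\mp i\pi(q+1)/4}+O(1/t)\}.
\]

\begin{lem}\label{stat}
There is $r=r(q)$ with the following property. Let $g$ be smooth with support of bounded diameter, and let $|k|\ge1$, $\theta=k/|k|$ and $\vartheta=\rho|k|-\pi(q+1)/4$. For bounded $\rho$, the integral $\int_{|y|\le\rho}g(y)e^{-ik'y}dy$ is $O(\|g\|_{C^r}|k|^{-(q+1)/2})$. For $\rho$ in a compact subset of $(0,\infty)$, it equals
\[
(2\pi\rho)^{(q-1)/2}|k|^{-(q+1)/2}\big\{e^{i\vartheta}g(-\rho\theta)+e^{-i\vartheta}g(\rho\theta)+O(\|g\|_{C^r}/|k|)\big\}.
\]
\end{lem}

\begin{proof}
Write $g(y)=\int\hat g(z)e^{iz'y}dz$, where $|\hat g(z)|\le C\|g\|_{C^r}(1+|z|)^{-r}$. The integral equals $\int\hat g(z)\hat B_\rho(k-z)dz$. For large $r$, the region $|z|>|k|/2$ contributes only to the remainder. Elsewhere, use \eqref{ball} and $|k-z|=|k|-\theta'z+O(|z|^2/|k|)$.
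\end{proof}

\subsection{Proof of Theorem \ref{lower}}

Let $\beta=0$. Note that $N^{-1}\sum_jc_jc_j'=H(X'X/N)^{-1}H'\ge cI$.

\begin{proof}[Proof of Statement 1]
Let $P$ make the errors standard normal, and define $v_j$ accordingly. Since $N^{-1}\sum|v_j|^2=q$, at least $cN$ subjects have $|v_j|\ge1/2$. With $Z$ standard normal, choose $K$ such that
\[
P\{(Z+K)^2\le(1+K^2)/2\}<G_q(1/2)/2 .
\]
To define $P'$, replace the error of each of these subjects, independently and with probability $c'N^{-1-\gamma/2}$, by $\pm K\sqrt N/|v_j|$ with a random sign. For small $c'$, both laws belong to $\cP$, and their total variation distance tends to zero.

Under $P$, \eqref{V} gives $F_P(1/2)\to G_q(1/2)$. Suppose that exactly the $j$th error is replaced, and put $\theta=v_j/|v_j|$. Then $L=O_P(1)$, the variable $\theta'S$ converges in law to $Z\pm K$, and $V=I+K^2\theta\theta'+o_P(1)$, uniformly in $j$. As $T\ge(\theta'S)^2/\theta'V\theta$ for invertible $V$, the conditional probability of $T\le1/2$ is eventually below $G_q(1/2)/2$. Exactly one replacement has probability at least $cN^{-\gamma/2}$, and more than one has probability $O(N^{-\gamma})$. Thus $F_P(1/2)-F_{P'}(1/2)\ge cN^{-\gamma/2}$, and \eqref{two} applies.
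\end{proof}

\begin{proof}[Proof of Statement 2]
Let $\rho=\sqrt x$.

\medskip\noindent\emph{Step 1: A family of error laws.}
A uniformly distributed unit vector $\theta$ satisfies $P(|\theta'c_j|<c_0)\le Cc_0/|c_j|$. So some unit vector $\theta_0$ satisfies $N^{-1}\sum|c_j|^21\{|\theta_0'c_j|<c_0\}\le Cc_0$. Put $\alpha_j=\theta_0'c_j$ and $J=\{j:|\alpha_j|\ge c_0\}$. For a small constant $c_0$, we get $N^{-1}\sum_Jc_jc_j'\ge cI$, and in particular $\#J\ge cN$. Under (B), we use the vector from (B), so that $J$ contains all subjects.

Let $Z_j$ be standard normal, and let $\xi_j$, $j\in J$, take the values $-1,0,1$ with probabilities $p/2,1-p,p/2$. All these variables are independent, and $p=p_N\to1/2$ is chosen below. Put
\[
\epsilon_j^0=\xi_j/\alpha_j+N^{-1/2}Z_j\quad(j\in J),\qquad\epsilon_j^0=N^{-1/2}Z_j\quad(j\notin J).
\]
Call this law $P_0$, and define $\Omega$ and $v_j$ from it. For $t\in\mathbb R^q$ with $|t|\le3$, let $m_j(t)=0$ for $j\notin J$, and
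\[
m_j(t)=N^{-1/2}v_j'\Big(N^{-1}\sum_{l\in J}v_lv_l'\Big)^{-1}t\qquad(j\in J).
\]
Under $P_t$, the values $\xi_j=\pm1$ have probabilities $\{p\pm\alpha_jm_j(t)\}/2$, and the errors are $\epsilon_j=\epsilon_j^0-m_j(t)$. They have mean zero and bounded moments of every order, and all subjects in $J$ are regular. So $P_t\in\cP$ for large $d_2,d_3$. Moreover, $S=S_0-t$, where $S_0=N^{-1/2}\sum v_j\epsilon_j^0$.

The likelihood ratio of $(\xi_j)$ is $\ell(t)=\prod_J\{1+\alpha_jm_j(t)\xi_j/p\}$. Taylor expansion gives, in every $C^r$ norm,
\[
\log\ell(t)=t'\Lambda-t'\Sigma t/2+O(N^{-1/2}).
\]
Here $\Lambda$ is a normalized sum of the $\xi_j$, and $\Sigma$ is a bounded random matrix with $\Sigma-E_0\Sigma=o_P(1)$. Hence $\|\ell\|_{C^r}\le Ce^{C|\Lambda|}$, which has bounded moments under $P_0$ by Hoeffding's inequality.

Finally, put $k=2\pi\sqrt N\,\Omega^{1/2}\theta_0$. Then $|k|^2=4\pi^2(p\,\#J+N^{-1}\sum\alpha_j^2)$. By continuity, we can choose $p=1/2+O(N^{-1/2})$ such that
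\begin{equation}\label{phase}
\rho|k|-\pi(q+1)/4\in2\pi\mathbb Z .
\end{equation}
Since $k'S_0=2\pi\sum\alpha_j\epsilon^0_j$ and the $\xi_j$ are integers,
\begin{equation}\label{res}
e^{ik'S_0}=e^{i\Xi},\qquad\Xi=2\pi N^{-1/2}\sum\alpha_jZ_j .
\end{equation}

\medskip\noindent\emph{Step 2: A Fourier coefficient.}
Let $F(t)=P_t(T\le x)$. For smooth $w$ supported in $|t|\le2$, let $I(w)=\int w(t)F(t)e^{ik't}dt$. Fix a smooth $w_0\ge0$, not identically zero, supported in $|t|\le1$. We claim that
\begin{equation}\label{I}
|I(w)|\le C\|w\|_{C^r}N^{-(q+1)/4},\qquad|I(w_0)|\ge cN^{-(q+1)/4}.
\end{equation}
Let $V(t)$ be computed from $\epsilon_j^0-m_j(t)$, and put $y(t)=V(t)^{-1/2}(S_0-t)$. Then
\[
I(w)=E_0\int w(t)\ell(t)e^{ik't}1\{|y(t)|\le\rho\}\,dt .
\]
By \eqref{V}, outside an event of negligible probability, we have $|S_0|\le\lambda$ and $V(0)=I+O(\lambda N^{-1/2})$, and $V(t)-V(0)$ is a quadratic polynomial in $t$ with coefficients $O(\lambda^2/N)$. The exceptional event contributes negligibly, by the Cauchy--Schwarz inequality.

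Outside this event, $y(t)-(S_0-t)=O(\lambda^3N^{-1/2})$ in every $C^r$ norm. So $y$ is a diffeomorphism of the ball $|t|\le3$ onto its image. With $\hat k=V(0)^{1/2}k$, we have
\[
k't=k'S_0-k'V(t)^{1/2}y=k'S_0-\hat k'y+\psi(y),
\]
where $\psi=O(\lambda^3N^{-1/2})$ in every $C^r$ norm. By \eqref{res}, the inner integral is therefore
\[
e^{i\Xi}\int_{|y|\le\rho}g(y)e^{-i\hat k'y}dy,\qquad g(y)=(w\ell)(t(y))\,|\det Dt(y)|\,e^{i\psi(y)},
\]
with $g$ extended by zero. Since $\|g\|_{C^r}\le C\|w\|_{C^r}e^{C|\Lambda|}$, Lemma \ref{stat} yields the first part of \eqref{I}. It also shows that the inner integral, multiplied by $|k|^{(q+1)/2}$, is uniformly integrable.

For the second part, it suffices to consider subsequences along which $\theta=k/|k|$, $E_0\Sigma$ and the covariances of all normalized sums involved converge. By \eqref{V},
\[
\rho|\hat k|-\rho|k|=\frac{\rho\,k'\{V(0)-I\}k}{2|k|}+o_P(1)=\Theta+o_P(1),\qquad\Theta=\frac{2\pi^2\rho}{|k|}\sum_J(\xi_j^2-p),
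\]
and $\mathrm{Var}\,\Theta\to\pi^2x/2$. By the central limit theorem, the three blocks $\Xi$, $\Theta$ and $(S_0,\Lambda)$ converge jointly to centred normal variables. The limits are independent, because $E_0\xi_j^3=0$ and the $Z_j$ contribute only $O_P(N^{-1/2})$ to $S_0$. Lemma \ref{stat} and \eqref{phase} now give
\[
|k|^{(q+1)/2}I(w_0)\to(2\pi\rho)^{(q-1)/2}\,Ee^{i\Xi_\infty}\,e^{-\pi^2x/4}\sum_\pm E\,(w_0\ell_\infty)(S_\infty\pm\rho\theta_\infty),
\]
where $\ell_\infty(t)=\exp(t'\Lambda_\infty-t'\Sigma_\infty t/2)>0$ and $S_\infty\sim N(0,I)$. Every factor is positive, which proves \eqref{I}.

\medskip\noindent\emph{Step 3: Two laws that cannot be separated.}
Let $t_0=\pi k/|k|^2$, so that $e^{ik't_0}=-1$ and $|t_0|=O(N^{-1/2})$. By \eqref{I},
\[
\int w_0(t)\{F(t)-F(t+t_0)\}e^{ik't}dt=I(w_0)+I(w_0(\cdot-t_0))=2I(w_0)+o(N^{-(q+1)/4}).
\]
Hence $|F(t)-F(t+t_0)|\ge cN^{-(q+1)/4}$ for some $|t|\le1$. The data are functions of the $\xi_j$ and of the normal variables $N^{-1/2}Z_j-m_j(t)$. Since $m_j(t_0)=O(1/N)$, the two data laws satisfy
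\[
\mathrm{KL}\le(C+N/2)\sum_jm_j(t_0)^2\le C .
\]
Now apply \eqref{two}.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

From now on, $J$ is the set of regular subjects, so $N^{-1}\sum_Jv_jv_j'\ge cI$. For $j\in J$ and $y\in\mathbb R^2$, define
\[
\|y\|_j^2=E\Big[\big(1-\cos\{y_1(\epsilon_j-\bar\epsilon_j)+y_2(\epsilon_j^2-\bar\epsilon_j^2)\}\big)\,1\{|\epsilon_j|,|\bar\epsilon_j|\le d_3\}\Big],
\]
where $\bar\epsilon_j$ is an independent copy of $\epsilon_j$. This function is even. It is subadditive by Minkowski's inequality, because $1-\cos s=|e^{is}-1|^2/2$. For some constant $r_0>0$,
\begin{equation}\label{norm}
\|y\|_j\le C|y|\ \text{ for all }y,\qquad\|y\|_j\ge c|y|\ \text{ for }|y|\le r_0 .
\end{equation}
For the second bound, take points $z_1,z_2,z_3$ from the three intervals in (A3). Their Vandermonde determinant is bounded away from zero, so $\sum_{k<l}\{y_1(z_k-z_l)+y_2(z_k^2-z_l^2)\}^2\ge c|y|^2$. Then integrate, using $1-\cos s\ge s^2/4$ for $|s|\le1$. Furthermore,
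\begin{equation}\label{cf}
|Ee^{i(y_1\epsilon_j+y_2\epsilon_j^2)}|\le\exp(-\|y\|_j^2/2).
\end{equation}
This remains true if the law of $\epsilon_j$ on the left is replaced by any law that dominates it on $[-d_3,d_3]$. We fix $c_1>0$ such that $|2v_j'\eta|\le r_0/2$ for all $j$ and all $|\eta|\le2c_1$.

The next lemma says that the bound \eqref{cf} can be close to one only on a small part of a parabola. Here $|A|$ denotes Lebesgue measure.

\begin{lem}\label{parab}
Let $j\in J$, $R_0\ge1$, $g\ne0$, $\delta_0>0$ and $K=1+|g|R_0^2$. The set $A=\{|\tau|\le R_0:\|(\tau,g\tau^2)\|_j\le\delta_0\}$ meets each unit interval in measure at most $CK\delta_0$, and
\[
|A|\le CK^2\delta_0\{R_0+\delta_0|g|^{-1}\log(2R_0)\}^{1/2}.
\]
\end{lem}

\begin{proof}
Partition the plane into squares of diameter $r_0$. By subadditivity and \eqref{norm}, two points of one square with $\|\cdot\|_j\le2\delta_0$ are at distance at most $C\delta_0$. The parabola over a unit subinterval of $[-R_0,R_0]$ meets $O(K)$ squares. This proves the first claim.

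Let $A_0$ be a maximal $1$-separated subset of $A$, so that $|A|\le CK\delta_0\,\#A_0$. For an integer $1\le l\le2R_0$, consider the pairs $s,t\in A_0$ with $l\le s-t<l+1$. Their difference vectors $(s-t,g(s^2-t^2))$ have $\|\cdot\|_j\le2\delta_0$ and lie in $O(K)$ squares. Suppose that $(s,t)$ and $(\bar s,\bar t)$ belong to the same square. Then $s-t$ and $\bar s-\bar t$ differ by $O(\delta_0)$, while $s^2-t^2$ and $\bar s^2-\bar t^2$ differ by $O(\delta_0/|g|)$. Thus
\[
l\,|(s+t)-(\bar s+\bar t)|\le C\delta_0(R_0+1/|g|)\le CK\delta_0/|g| .
\]
So each square accounts for at most $C\{1+K\delta_0/(l|g|)\}$ pairs. Summing over the squares and over $l$ gives $(\#A_0)^2\le CK^2\{R_0+\delta_0|g|^{-1}\log(2R_0)\}$.
\end{proof}

\begin{proof}[Step 1: Truncation and smoothing]
By Lyapunov's inequality, we may assume $\gamma\le3$. Put
\[
\delta=N^{-\gamma/2},\qquad\nu^2=\max(\delta,1/N),
\]
so that $\nu^3\le\delta$. Replace $\epsilon_j$ by $\epsilon_j1\{|\epsilon_j|\le\sqrt N\}$, keeping $\sigma_j$, $v_j$ and $\|\cdot\|_j$. This changes the data with probability $O(\delta)$. For $s_j=\epsilon_j/\sqrt N$ and $\mu_k=\sum E|s_j|^k$, condition (A2) gives
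\begin{equation}\label{mom}
\begin{gathered}
\sum|Es_j|+\sum|Es_j^2-\sigma_j^2/N|\le C\delta,\\
\mu_2\le C,\quad\mu_4\le C\nu^2,\quad\mu_3\le(\mu_2\mu_4)^{1/2}\le C\nu,\quad\mu_k\le C\delta\ \ (k\ge5).
\end{gathered}
\end{equation}
By Rosenthal's inequality, $L$, $\Delta$ and $\sum s_j^2$ have bounded moments of every order. Also, $E|\Delta|^2\le C\nu^2$ and $E|\Delta|^3\le C\delta$.

Let $f_\rho$ be the indicator of $\{|y|\le\rho\}$ convolved with the $N(0,h^2I)$ density, and let $f_\rho=0$ for $\rho\le0$. Up to uniformly negligible terms,
\begin{equation}\label{sand}
f_{\rho-\lambda h}(y)\le1\{|y|\le\rho\}\le f_{\rho+\lambda h}(y).
\end{equation}
The transform $\hat f_\rho(\zeta)=\hat B_\rho(\zeta)e^{-h^2|\zeta|^2/2}$ has negligible absolute integral over $|\zeta|>\lambda/h$. By monotonicity, it suffices to approximate the distribution functions on $[0,\lambda^2]$. We therefore assume $0<\rho\le2\lambda$.

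In Steps 2--4, we take $h=\nu^2\lambda^{-2}$. In any dimension, let $\chi$ be a smooth radial cutoff which equals one on the unit ball and vanishes outside the ball of radius two. Split $f_\rho=f_{\rm lo}+f_{\rm hi}$, where $\hat f_{\rm lo}(\zeta)=\hat f_\rho(\zeta)\chi(\zeta/\lambda^8)$. Both parts are uniformly bounded.
\end{proof}

\begin{proof}[Step 2: Low frequencies]
Let $z=i\zeta$ with $|\zeta|\le2\lambda^8$. On $|L|\le\lambda$, \eqref{V} gives
\begin{equation}\label{taylor}
e^{z'\tilde S}=e^{z'S}\Big\{1-\tfrac12z'\Delta S+\tfrac38z'\Delta^2S+\tfrac18(z'\Delta S)^2-\tfrac1{2N}z'\Gamma(L)S\Big\}+\text{remainder}.
\end{equation}
The remainder is at most $\lambda^C(|\Delta|^3+|\Delta|/N+N^{-2})$. This follows from Taylor's formula if $|\Delta|\le1/4$, and is trivial otherwise. Its expectation is $O(\lambda^C\delta)$, and the event $|L|>\lambda$ contributes negligibly.

Write $\langle Z\rangle=E(Ze^{z'S})/Ee^{z'S}$. For a monomial $Z$ in $(L,\Delta)$, the moment--cumulant formula expresses $\langle Z\rangle$ as a sum, over partitions of its factors, of products of derivatives of the logarithm of the joint characteristic function. Give a derivative weight one for each $L$-coordinate and weight two for each $\Delta$-coordinate. At the frequencies considered, each subject's characteristic function is $1+O(\lambda^8N^{-1/2})$. By H\"older's inequality, a derivative of weight $k\ge3$ is therefore $O(\mu_k)$. We expand each derivative about $\zeta=0$ and discard all terms of weight at least five. By \eqref{mom}, the error is $O(\lambda^C\delta)$.

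Let $\approx$ denote equality up to $O(\lambda^C\delta)$. Define the tensors
\[
A=\sum v_j^{\otimes3}Es_j^3,\qquad B=\sum v_j^{\otimes4}Es_j^4,\qquad B^\circ=\sum v_j^{\otimes4}(Es_j^2)^2,\qquad D=B-B^\circ,
\]
and put $D_z=\sum_lD[z,z,e_l,e_l]$. Up to $O(\delta)$, the means of $L$ and $\Delta$ vanish and $S$ has covariance $I$. To the same accuracy, the cumulants of types $(S,S,S)$ and $(\Delta,S)$ equal $A=O(\nu)$, and those of types $(\Delta,S,S)$ and $(\Delta,\Delta)$ equal $D=O(\nu^2)$. Since $\nu^3\le\delta$, we obtain
\begin{align*}
\log Ee^{z'S}&\approx-\tfrac12|\zeta|^2+\tfrac16A[z^3]+\tfrac1{24}(B-3B^\circ)[z^4],\\
\langle z'\Delta S\rangle&\approx A[z^3]+\textstyle\sum_lA[z,e_l,e_l]+\tfrac12D[z^4]+D_z+(A^2),\\
\langle z'\Delta^2S\rangle&\approx D_z+(A^2),\\
\langle(z'\Delta S)^2\rangle&\approx D[z^4]+D_z+(A^2).
\end{align*}
Each symbol $(A^2)$ stands for a universal linear combination of full contractions of $A\otimes A$ with copies of $z$. These are even in $z$. The $\Gamma$-term may be evaluated as if $L$ were centred normal, at a cost of $O(\lambda^C\nu/N)$. The result is even in $z$, because $\Gamma$ is even.

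Insert these expressions in \eqref{taylor}. The terms linear in $A$ are purely imaginary. The coefficient of $D_z$ is $-\frac12+\frac38+\frac18=0$, and
\[
\tfrac1{24}(B-3B^\circ)-\tfrac14D+\tfrac18D=-\tfrac1{12}B .
\]
So $B^\circ$, which involves the squares of the individual variances, cancels. We arrive at
\begin{equation}\label{low}
E\cos(\zeta'\tilde S)\approx e^{-|\zeta|^2/2}\{1+\Pi(\zeta)\},\qquad\Pi(\zeta)=-\tfrac1{12}B[\zeta^4]+\Pi_A(\zeta)+N^{-1}\Pi_\Gamma(\zeta).
\end{equation}
The coefficients of the even polynomial $\Pi_A$ are universal quadratic forms in $A$. Those of $\Pi_\Gamma$ are universal polynomials in $\mathrm{Cov}(L)$ and the coefficients of $\Gamma$. All coefficients of $\Pi$ are $O(\nu^2)$.

Let $Q_N(x)$ be the integral over $\{|y|^2\le x\}$ of the function with Fourier transform $e^{-|\zeta|^2/2}\Pi(\zeta)$. Then $\sup|Q_N|\le C\nu^2$. As $\hat f_{\rm lo}$ is even and $h^2\le\delta$, Fourier inversion gives
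\begin{equation}\label{lo}
Ef_{\rm lo}(\tilde S)\approx G_q(\rho^2)+Q_N(\rho^2).\qedhere
\end{equation}
\end{proof}

\begin{proof}[Step 3: Reduction of the high frequencies to a product]
Let $O=\{j:s_j^2>\nu\}$, and let $\cF$ be generated by $O$ and the errors with indices in $O$. Put
\[
L_0=E(L|\cF),\quad V_0=I+E(\Delta|\cF),\quad\Delta^\circ=\Delta-E(\Delta|\cF),\quad U=(L-L_0,\Delta^\circ/\nu).
\]
The number $\#O$ is a sum of independent indicators with mean at most $\mu_4/\nu^2\le C$. Together with Jensen's and Markov's inequalities, this shows that $\#O\le\lambda$, $|L_0|\le\lambda$ and $|V_0-I|\le1/4$ with probability $1-O(\delta)$. Fix such an outcome of $\cF$, and let $E^\circ$ denote the conditional expectation.

The errors outside $O$ are conditionally independent, and \eqref{cf} holds for the regular ones. The vector $U$ is a sum of independent, centred, bounded terms with bounded total variance. So its conditional moments are bounded, and we may insert the factor $\chi(U/\lambda)$ at negligible cost. On its support, $V=V_0+\Delta^\circ+N^{-1}\Gamma(L)$ has eigenvalues in $[1/2,2]$. Fourier inversion and the substitution $\zeta=V^{1/2}\xi$ give
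\begin{equation}\label{hi}
E^\circ[\chi(U/\lambda)f_{\rm hi}(\tilde S)]=(2\pi)^{-q}\int E^\circ\big[\chi(U/\lambda)\det V^{1/2}\,\hat f_{\rm hi}(V^{1/2}\xi)\,e^{i\xi'S}\big]d\xi .
\end{equation}
Only the region $\lambda^8/2\le|\xi|\le2\nu^{-2}\lambda^3$ matters. With $|\xi|_0=(\xi'V_0\xi)^{1/2}$, we have
\[
|V^{1/2}\xi|=|\xi|_0+\frac{\xi'\Delta^\circ\xi}{2|\xi|_0}+|\xi|\nu^2\psi_\xi(U),
\]
where $\psi_\xi$ and its derivatives are $O(\lambda^2)$ on $|U|\le2\lambda$. The last term contributes to the phase in \eqref{ball} a function whose derivatives are $O(\lambda^6)$. So the integrand in \eqref{hi} equals
\[
\sum_\pm E^\circ\Big[g_{\xi,\pm}(U)\exp\Big(i\xi'S\pm i\rho\frac{\xi'\Delta^\circ\xi}{2|\xi|_0}\Big)\Big].
\]
Here $g_{\xi,\pm}$ is supported in $|U|\le2\lambda$, and its derivatives of order $k$ are bounded by $C_k\lambda^{6k}\rho^{(q-1)/2}|\xi|^{-(q+1)/2}$.

Write $g_{\xi,\pm}(U)=\int\hat g(t)e^{it'U}dt$. Integration by parts shows that the region $|t|>\lambda^7$ is negligible, and that $\int|\hat g|\le\lambda^C\rho^{(q-1)/2}|\xi|^{-(q+1)/2}$. For fixed $t$, the expectation factorizes over the subjects. Put $\xi=\sqrt N\eta$. By \eqref{cf}, up to negligible terms, the modulus of the integrand is at most
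\begin{equation}\label{prod}
\lambda^C\rho^{(q-1)/2}|\xi|^{-(q+1)/2}\ \sup\ \exp\Big(\lambda-\frac12\sum_{j\in J}\|y_j\|_j^2\Big).
\end{equation}
The term $\lambda$ accounts for the subjects in $O$. The supremum is over both signs and all vectors
\[
y_j=\Big(v_j'\eta,\ \pm\frac{\rho(v_j'\eta)^2}{2\sqrt N|\eta|_0}\Big)+O(\lambda^7N^{-1/2}).
\]
Here we used $\nu\ge N^{-1/2}$, $|\eta|\le2\sqrt N\lambda^3$ and $\omega_j=1+O(1/N)$.
\end{proof}

\begin{proof}[Step 4: Measuring the remaining frequencies]
If $|\eta|_0\le c_1$, then \eqref{norm} gives $\sum\|y_j\|_j^2\ge c|\xi|^2-C\lambda^{14}\ge c\lambda^{16}$, so \eqref{prod} is negligible. Cover the other frequencies by the shells
\[
R\le|\eta|_0\le R+c_1,\qquad R\in\{c_1,2c_1,\dots\},\quad R\le C\sqrt N\lambda^3 .
\]
Fix a shell and a sign. Put $g=\pm\rho/(2\sqrt NR)$ and $n_j(\tau)=\|(\tau,g\tau^2)\|_j$. Replacing $|\eta|_0$ by $R$ changes $y_j$ by $O(\lambda N^{-1/2})$. Hence $\|y_j\|_j^2\ge n_j(v_j'\eta)^2/2-C\lambda^{14}/N$, and \eqref{prod} is negligible outside
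\[
E_R=\Big\{\eta\text{ in the shell}:\sum_Jn_j(v_j'\eta)^2\le\lambda^{16}\Big\}.
\]

There are $cN$ disjoint $q$-tuples in $J$ whose vectors $v_j$ have a determinant of modulus at least $c$. They can be chosen one after another: as long as only a small fraction of the subjects has been removed, the remaining ones satisfy $\sum v_jv_j'\ge cNI$, and the Cauchy--Binet formula provides a further tuple.

Let $\delta_0=C\lambda^8N^{-1/2}$ and $A_j=\{|\tau|\le CR:n_j(\tau)\le\delta_0\}$, with $C$ large. For $\eta\in E_R$, Markov's inequality shows that at least half of the tuples satisfy $v_j'\eta\in A_j$ for all their members. So $|E_R|$ is at most twice the largest measure of the part of the shell defined by one tuple. Lemma \ref{parab} applies with $K\le C\lambda^4$. Using $\rho\le2\lambda$, it shows that $A_j$ meets each unit interval in measure at most $\lambda^CN^{-1/2}$, and that
\[
|A_j|\le\lambda^CN^{-1/2}(R/\rho)^{1/2}.
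\]

For one tuple, use its values $v_j'\eta$ as coordinates $\tau_1,\dots,\tau_q$. In these coordinates, $|\eta|_0^2$ is a quadratic form with eigenvalues in $[c,C]$. At every point of the shell, one of its partial derivatives has modulus at least $cR$. The part of the shell where this holds for the $l$th derivative meets each line in direction $l$ in at most two intervals of bounded length. Fubini's theorem, with the local bound for $\tau_l$ and the global bound for the other coordinates, yields
\[
|E_R|\le\lambda^CN^{-q/2}(R/\rho)^{(q-1)/2}.
\]
As $d\xi=N^{q/2}d\eta$, the modulus of \eqref{hi} is at most
\[
\lambda^C\sum_R\rho^{(q-1)/2}(\sqrt NR)^{-(q+1)/2}(R/\rho)^{(q-1)/2}=\lambda^CN^{-(q+1)/4}\sum_R\frac1R .
\]
The powers of $\rho$ have cancelled, and the last sum is $O(\log N)$.

The function $\rho\mapsto G_q(\rho^2)+Q_N(\rho^2)$ is uniformly Lipschitz and vanishes at zero. Combining the last bound with \eqref{sand} and \eqref{lo}, we get
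\begin{equation}\label{edge}
\sup_x|F_P(x)-G_q(x)-Q_N(x)|\le C\nu^2/\lambda+\lambda^C(\delta+N^{-(q+1)/4}).
\end{equation}
Since $\sup|Q_N|\le C\nu^2$ and $\kappa$ is arbitrarily small, the bound for $R_N(G_q)$ follows.
\end{proof}

\begin{proof}[Step 5: The bootstrap distribution]
The function $F^*$ does not depend on $\beta$, and it remains to bound $E\sup|F^*-G_q|$. The event
\[
\cG=\Big\{|L|\le\lambda,\ |V-I|\le1/2,\ \sum\epsilon_j^2\le\lambda N\Big\}
\]
has probability $1-O(\delta)$. On $\cG$, we have $\sum u_j^2\le\lambda N$. By Hoeffding's inequality, each normalized sum of the $u_jW_j$ is then at most $\lambda$ in modulus, except with negligible conditional probability. As $W_j^2=1$, the calculation behind \eqref{V} gives $V^*=V+O(\lambda^2/N)$. Hence
\begin{equation}\label{star}
\sqrt{T^*}=|V^{-1/2}S^\circ|+O(\lambda^3/N),\qquad S^\circ=N^{-1/2}\sum v_ju_jW_j .
\end{equation}
We apply \eqref{sand} with $h=\lambda^4/N$. The conditional characteristic function of $V^{-1/2}S^\circ$ at $\zeta$ is
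\[
\phi(\eta)=\prod_j\cos(u_jv_j'\eta),\qquad\eta=N^{-1/2}V^{-1/2}\zeta .
\]
For $|\zeta|\le\lambda^2$, the inequality $|\cos s-e^{-s^2/2}|\le Cs^4$ shows that it differs from $e^{-|\zeta|^2/2}$ by at most $\lambda^C(N^{-2}\sum u_j^4+N^{-1})$. On $\cG$, this bound has expectation at most $\lambda^C\nu^2$. Also $|\hat f_\rho(\zeta)|\le\lambda^C|\zeta|^{-(q+1)/2}$, uniformly in $\rho$. Therefore
\begin{equation}\label{bootint}
E\sup|F^*-G_q|\le\lambda^C\nu^2+\lambda^CN^{q/2}\int(\sqrt N|\eta|)^{-(q+1)/2}\,E[1_\cG|\phi(\eta)|]\,d\eta,
\end{equation}
where the integral is over $\lambda^2/(2\sqrt N)\le|\eta|\le2\sqrt N\lambda^{-3}$.

Fix such an $\eta$, and write $\tau_j=v_j'\eta$. For deterministic $|y|\le\lambda$, put
\[
Z(y)=\sum_j\sin^2\{\tau_j(\epsilon_j-N^{-1/2}x_j'y)\},\qquad\mathcal B_\eta=\{|y|\le\lambda:EZ(y)\le\lambda^2\}.
\]
Then $|\phi(\eta)|\le e^{-Z(b)/2}$. The variable $Z(y)$ is a sum of independent terms in $[0,1]$, and it has Lipschitz constant $O(N)$ in $y$. Apply Chernoff's lower tail bound on a net of mesh $N^{-2}$. Outside an event of negligible probability, it gives $Z(y)\ge\lambda^2/4$ simultaneously for all $|y|\le\lambda$ outside $\mathcal B_\eta$. Up to a negligible term, $E[1_\cG|\phi(\eta)|]$ is thus at most $P(b\in\mathcal B_\eta)$. We use $|\sin(s-t)|\le|\sin s|+|\sin t|$ in two ways.

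(i) If $\mathcal B_\eta$ is nonempty, comparing two independent copies of each error gives
\[
n(\eta)^2:=\sum_J\|(2v_j'\eta,0)\|_j^2\le8\lambda^2 .
\]
The function $n$ is even and subadditive, and $n(\eta)\ge c\sqrt N|\eta|$ for $|\eta|\le c_1$. So two such frequencies at distance at most $c_1$ are at distance at most $C\lambda/\sqrt N$. In our range, none has $|\eta|\le c_1$. For $R\ge c_1$, those with $|\eta|\le2R$ have measure at most $C(R\lambda/\sqrt N)^q$.

(ii) If $y,\bar y\in\mathcal B_\eta$, then $\sum_j\sin^2\{N^{-1/2}\tau_jx_j'(y-\bar y)\}\le4\lambda^2$. All arguments are $O(\lambda^{-2})$, so $N^{-1}\sum\tau_j^2\{x_j'(y-\bar y)\}^2\le C\lambda^2$. Since $N^{-1}\sum v_jx_j'=\Omega^{-1/2}H$, the Cauchy--Schwarz inequality gives
\[
|\eta'\Omega^{-1/2}H(y-\bar y)|\le C\lambda .
\]
But $\Omega^{-1/2}Hb=S$. Hence $b\in\mathcal B_\eta$ confines $\eta'S$ to a deterministic interval of length $C\lambda$. By \eqref{norm} and \eqref{cf}, the characteristic function of $\eta'S/|\eta|$ is at most $e^{-cs^2}$ in modulus for $|s|\le c_1\sqrt N$. Esseen's inequality gives $P(b\in\mathcal B_\eta)\le C\lambda/|\eta|$.

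Summing over dyadic $R$ between $c_1$ and $\sqrt N$, the last term of \eqref{bootint} is at most
\[
\lambda^CN^{-(q+1)/4}\sum_RR^{(q-3)/2}\le\lambda^C\max\{N^{-(q+1)/4},N^{-1}\}.
\]
This completes the proof of Statement 1.
\end{proof}

\begin{proof}[Step 6: The level of the bootstrap test]
Return to the laws $P_t$ from the proof of Theorem \ref{lower}, with $G_q(x)=1-\alpha$. Under (B), the vector $(m_j(t))_j$ lies in the column space of $X$. Given the $\xi_j$ and $Z_j$, the residuals and $\hat\rho=\hat c_\alpha^{1/2}$ therefore do not depend on $t$.

Under $P_0$, all moments of the errors are bounded. Statement 1 with $\gamma=2$ and $q\ge2$ gives $\sup|F^*-G_q|=o_P(N^{-1/2})$, and so $\hat\rho=\rho+o_P(N^{-1/2})$. Moreover, the complement of $\cG$ has negligible probability. On $\cG$, we have $\hat\rho\le C$, by \eqref{star} and Markov's inequality, because $E(|V^{-1/2}S^\circ|^2\mid Y)\le q$.

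Now repeat the proof of \eqref{I} for $F(t)=P_t(T\le\hat c_\alpha)$, using $\hat\rho$ as the radius and keeping the same $p$. The first bound of Lemma \ref{stat} still gives uniform integrability, and the phase changes by $(\hat\rho-\rho)|\hat k|=o_P(1)$. So \eqref{I} holds again, and two values of $F$ differ by at least $cN^{-(q+1)/4}$. One of them differs from $1-\alpha$ by at least half this amount.
\end{proof}

\subsection{Proof of Theorem \ref{refine}}

\begin{proof}
We may assume $2<\gamma\le3$, so that $\nu^2=1/N$. For $q\ge4$ and small $\kappa$, the right side of \eqref{edge} is $O(N^{-1-\kappa})$. Replacing the truncated moments in \eqref{low} by the original ones changes $Q_N$ by $O(\delta)$. Hence, uniformly in $x$ and $P$,
\begin{equation}\label{fin}
F_P(x)=G_q(x)+N^{-1}Q(x;\mathbf m)+O(N^{-1-\kappa}).
\end{equation}
Here $\mathbf m$ is a list of fixed length, consisting of averages $N^{-1}\sum w_jE\epsilon_j^k$ with $k\in\{2,3,4\}$ and known bounded weights $w_j$. It includes the entries of $\Omega$. By \eqref{low}, $Q$ is a known polynomial in $\mathbf m$ and $\Omega^{-1/2}$, with coefficients bounded uniformly in $x$ and $N$. This is where the cancellation of $B^\circ$ is needed.

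Define $\hat{\mathbf m}$ by replacing $E\epsilon_j^k$ with $u_j^k$. Apply the von Bahr--Esseen inequality with exponent $(2+\gamma)/4>1$ to the averages of $w_j\epsilon_j^k$, and use $\max_j|u_j-\epsilon_j|\le C|b|/\sqrt N$. This gives $P(|\hat{\mathbf m}-\mathbf m|>N^{-c})\le CN^{-c}$ for some $c>0$. Let $\hat Q(x)$ be $Q(x;\hat{\mathbf m})$ clipped to $[-\log N,\log N]$, and let it be zero if the estimate of $\Omega$ is singular. The function $Q$ is uniformly Lipschitz near $\mathbf m$, so
\[
E\sup_x|\hat Q(x)-Q(x;\mathbf m)|\le CN^{-c}\log N .
\]
Thus $\hat F=G_q+\hat Q/N$ has the stated risk, after decreasing $\kappa$ if necessary.

For the second claim, compare standard normal errors with errors that are uniform on $[-\sqrt3,\sqrt3]$. Their first three moments agree, and their fourth moments differ by $6/5$. By \eqref{low}, the two functions $Q(x;\mathbf m)$ differ by
\[
\pm\frac1{10}\,N^{-1}\sum_j|v_j|^4\int_{|y|^2\le x}\partial_1^4\varphi(y)\,dy,
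\]
where $\varphi$ is the $N(0,I_q)$ density. We have $N^{-1}\sum|v_j|^4\ge q^2$, and the integral is positive for small fixed $x>0$, since $\partial_1^4\varphi(0)=3\varphi(0)$. By \eqref{fin}, one of the two laws satisfies $\sup_x|F_P(x)-G_q(x)|\ge c/N$.
\end{proof}

\section*{References}
\begingroup
\small\parindent0pt\parskip3pt

Bahadur, R. and Savage, L. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}, 27:1115--1122.

Bentkus, V., Bloznelis, M., and G\"otze, F. (1996). A Berry--Ess\'een bound for Student's statistic in the non-i.i.d.\ case. \emph{Journal of Theoretical Probability}, 9:765--796.

Beran, R. (1982). Estimated sampling distributions: the bootstrap and competitors. \emph{Annals of Statistics}, 10:212--225.

Das, D. (2026). High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. arXiv:2612.33613.

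Davidson, R. and Flachaire, E. (2008). The wild bootstrap, tamed at last. \emph{Journal of Econometrics}, 146:162--169.

Decrouez, G. and Hall, P. (2013). Normal approximation and smoothness for sums of means of lattice-valued random variables. \emph{Bernoulli}, 19:1268--1293.

Djogbenou, A., MacKinnon, J., and Nielsen, M. (2019). Asymptotic theory and wild bootstrap inference with clustered errors. \emph{Journal of Econometrics}, 212:393--412.

Erd\H os, P. and Tur\'an, P. (1941). On a problem of Sidon in additive number theory, and on some related problems. \emph{Journal of the London Mathematical Society}, 16:212--215.

Esseen, C.-G. (1945). Fourier analysis of distribution functions. \emph{Acta Mathematica}, 77:1--125.

G\"otze, F. and Zaitsev, A. (2014). Explicit rates of approximation in the CLT for quadratic forms. \emph{Annals of Probability}, 42:354--397.

Hal\'asz, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. \emph{Periodica Mathematica Hungarica}, 8:197--211.

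Hall, P. (1992). \emph{The Bootstrap and Edgeworth Expansion}. Springer.

Hall, P. and Wang, Q. (2004). Exact convergence rate and leading term in central limit theorem for Student's $t$ statistic. \emph{Annals of Probability}, 32:1419--1437.

Kendall, D. (1948). On the number of lattice points inside a random oval. \emph{Quarterly Journal of Mathematics}, 19:1--26.

Liu, R. (1988). Bootstrap procedures under some non-i.i.d.\ models. \emph{Annals of Statistics}, 16:1696--1708.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. \emph{Annals of Statistics}, 21:255--285.

Naumov, A., Samsonov, S., Spokoiny, V., and Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

Petrov, V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.

P\"otscher, B. and Preinerstorfer, D. (2023). How reliable are bootstrap-based heteroskedasticity robust tests? \emph{Econometric Theory}, 39:789--847.

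Singh, K. (1981). On the asymptotic accuracy of Efron's bootstrap. \emph{Annals of Statistics}, 9:1187--1195.

Stein, E. (1993). \emph{Harmonic Analysis}. Princeton University Press.

Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica}, 48:817--838.

Wu, C. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. \emph{Annals of Statistics}, 14:1261--1295.

Zimmermann, G., Pauly, M., and Bathke, A. (2019). Small-sample performance and underlying assumptions of a bootstrap-based inference method for a general analysis of covariance model with possibly heteroskedastic and nonnormal errors. \emph{Statistical Methods in Medical Research}, 28:3808--3821. arXiv:1709.08031.

\endgroup
\end{document}
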